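# Sharp Learnability Exponents for Infinitely Wide Softmax Transformers

Claude

*Autonomous unpublished manuscript*

## Abstract

Lavie, Gur-Ari and Ringel decomposed multilinear polynomials of $L$ tokens into irreducible representations of the symmetric group. They deduced that a transformer in the Gaussian process limit needs $\Omega(L^k)$ samples to learn a function in the representation $(L-k,k)$. We determine the exact exponent for every summand of fixed degree, over any finite vocabulary, for one softmax block or a residual stack of any fixed depth. With i.i.d. tokens, a degree-$d$ target whose Young diagram has $k$ boxes below the first row needs $\Theta(L^{k+\min(d,\nu)})$ samples. Here $\nu=\infty$ for smooth non-polynomial activations and $\nu=3/2$ for ReLU. The kernel eigenvalues have the reciprocal orders. We also improve the eigenvalue bound for every permutation symmetric dataset. For one block with a linear MLP we find a third law: the top eigenvalue in the representation $\lambda$ is $\Theta(L^{-2\sum_i(i-1)\lambda_i})$.

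## 1 Introduction

An infinitely wide transformer with infinitely many heads is a Gaussian process (GP) (Hron et al., 2020). Its inductive bias is encoded in the spectrum of its kernel. At fixed observation noise, an eigenfunction is learned once the number of samples reaches the order of the inverse eigenvalue.

Lavie, Gur-Ari and Ringel (2024) observed that i.i.d. positional encodings make this kernel invariant under permutations of the $L$ context positions. Their main theorem splits the homogeneous multilinear polynomials of degree $d$ into the irreducible representations (irreps) $(L-k,k)$, for $k\le\min(d,L-d)$. The kernel has bounded trace and such an irrep has dimension $\Theta(L^k)$, so its eigenvalues are $O(L^{-k})$. We call this the *dimension bound*. They reported numerical evidence that it is tight for softmax attention, and Lavie and Ringel (2024) applied it to copying heads.

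The dimension bound is one-sided, and it does not depend on the degree of the target or on the activation. We find the true order and show that it depends on both. The paper makes three contributions.

- For i.i.d. tokens, we give matching upper and lower bounds on the eigenvalues and the sample complexity, for every fixed degree and every irrep occurring in it (Theorem 1). No equivalent-kernel approximation is used.
- For any dataset invariant under permutations within blocks of positions, we improve the dimension bound by the factor $L^{-\min(k,\nu)}$ (Theorem 2). This includes the hidden Markov mixture of Lavie et al.
- For one softmax block with a linear MLP, we determine the order of the top eigenvalue in each irrep. It depends on the whole Young diagram (Theorem 3).

## 2 Methods

We first define the kernel and the learning problem, and then state the results. Complete proofs are in the appendices.

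### 2.1 Model

#### 2.1.1 Architecture

An input $X=(x_1,\dots,x_L,x_*)$ consists of tokens from $[V]=\{1,\dots,V\}$, where $V\ge2$ and $*=L+1$ is the output position. We describe the infinite network by feature vectors whose inner products are its covariances. The embedding is
$$z_a=e_{x_a}+p_a,\qquad p_*=0 .$$
The vectors $e_1,\dots,e_V,p_1,\dots,p_L$ are mutually orthogonal. The $e_v$ share one positive norm and the $p_a$ share another, both independent of $L$.

Let $W$ denote a centered Gaussian linear functional with $\mathbb E\,W(h)W(h')=\langle h,h'\rangle$. Each sublayer has its own $W$. Define
$$
\operatorname{att}(z)_a=\frac{\sum_{b=1}^{L+1}e^{\beta W(z_a\otimes z_b)}z_b}{\sum_{b=1}^{L+1}e^{\beta W(z_a\otimes z_b)}},
\qquad
\operatorname{mlp}(z_a)=\phi(W(z_a)),
$$
where $\beta>0$ is fixed. These random objects are regarded as vectors in the $L^2$ space of their $W$. Their inner products give the infinite-head softmax recursion of Hron et al. (2020, Theorem 3) and the usual MLP recursion.

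A block performs the updates
$$z_a\leftarrow\alpha z_a\oplus\operatorname{att}(z)_a,\qquad z_a\leftarrow\alpha z_a\oplus\operatorname{mlp}(z_a),$$
with residual strength $\alpha\ge0$. Write $z(X)$ for the feature at position $*$ after $D$ blocks. The kernel is
$$K(X,Y)=\langle z(X),z(Y)\rangle .$$
We assume throughout that $D=1$ or $\alpha>0$. The softmax model of Lavie et al. has $D=1$ and $\alpha=0$.

We consider two classes of activations, each with a smoothness index $\nu$.

- **Smooth.** The function $\phi$ is $C^\infty$, and it and each of its derivatives grow at most polynomially. Set $\nu=\infty$. Examples are erf, tanh, GELU and the identity.
- **Rectified.** Here $\phi(t)=\max(t,0)^s$ for an integer $s\ge1$. Set $\nu=s+\frac12$.

#### 2.1.2 Task and predictor

Let $X_1,\dots,X_N$ be i.i.d. with law $\mu$, and let $f$ be a target. The GP posterior mean $\hat f$, at fixed observation variance $\sigma^2>0$, minimizes
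$$\sum_{i=1}^N\big(F(X_i)-f(X_i)\big)^2+\sigma^2\|F\|_K^2 .\tag{1}$$
The norm $\|F\|_K$ is the least $|w|$ with $F=\langle w,z(\cdot)\rangle$. Unmarked norms $\|\cdot\|$ are those of $L^2(\mu)$. For $\|f\|=1$ and $\delta\in(0,1)$, the *sample complexity* $N_\delta(f)$ is the least $N$ with $\mathbb E\|\hat f-f\|^2\le\delta$.

#### 2.1.3 Datasets

In Theorems 1 and 3, the context tokens are i.i.d. with a fixed law $\pi$ of full support, and $x_*$ is a fixed query token. Theorem 2 allows dependent tokens and a random $x_*$.

Asymptotic statements concern $L\to\infty$. Constants may depend on the architecture, $V$, $\pi$, $\sigma^2$, $\delta$, $d$, $k$ and the order of a moment. They never depend on $L$, the input or the target.

### 2.2 Theory

The kernel operator is $\hat Kf(X)=\mathbb E_Y[K(X,Y)f(Y)]$. The recursion gives $K(gX,gY)=K(X,Y)$ for $g\in S_L$. Hence $\hat K$ commutes with every permutation of the context that preserves $\mu$.

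#### 2.2.1 Symmetry and representation theory

For i.i.d. tokens, choose $\chi:[V]\to\mathbb R^{V-1}$ so that $1,\chi_1,\dots,\chi_{V-1}$ is an orthonormal basis of $L^2(\pi)$. The space $E_d$ of functions of *degree* $d$ has the orthonormal basis
$$\chi_{j_1}(x_{a_1})\cdots\chi_{j_d}(x_{a_d}),\qquad a_1<\dots<a_d\le L .$$
For $V=2$, it consists of the homogeneous multilinear polynomials in the centered tokens.

Write a partition of $L$ as $\lambda=(L-k,\gamma)$, where $\gamma$ is a partition of $k$. We call $k$ the *level* of the irrep $S^\lambda$. Let $E_{d,\gamma}$ be the $\lambda$-isotypic part of $E_d$, that is, the sum of all its copies of $S^\lambda$. Let $\operatorname{ss}(\gamma)$ count the semistandard tableaux of shape $\gamma$ with entries in $[V-1]$. This number is positive exactly when $\gamma$ has at most $V-1$ rows.

The following consequence of classical representation theory lists the summands. For $V=2$ it is the decomposition of Lavie et al.

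**Proposition 1.** *Let $L\ge2d$. The irrep $S^{(L-k,\gamma)}$ does not occur in $E_d$ if $k>d$. For $k\le d$ its multiplicity is $\operatorname{ss}(\gamma)\binom{d-k+V-2}{V-2}$.*

The number of copies of $S^\lambda$ in degrees at most $d$ is therefore
$$J_d=\operatorname{ss}(\gamma)\binom{d-k+V-1}{V-1},\qquad J_{k-1}=0 .$$
List the eigenvalues of $\hat K$ on the $\lambda$-isotypic part of $L^2(\mu)$ as $\Lambda_1(\lambda)\ge\Lambda_2(\lambda)\ge\cdots$, once for each copy of $S^\lambda$.

**Theorem 1.** *Let $\phi$ be rectified, or smooth and not a polynomial. Fix $d\ge k\ge0$ and a partition $\gamma$ of $k$ with at most $V-1$ rows. Put $\lambda=(L-k,\gamma)$ and*
$$\theta=k+\min(d,\nu).$$

*(a) For every $J_{d-1}<j\le J_d$, we have $\Lambda_j(\lambda)=\Theta(L^{-\theta})$.*

*(b) For every $\delta\in(0,1)$, we have $N_\delta(f)=\Theta(L^{\theta})$, uniformly over unit vectors $f\in E_{d,\gamma}$.*

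The exponent has two sources. The attention output fluctuates on the scale $L^{-1/2}$, so a smooth MLP gives degree $d$ a total variance of order $L^{-d}$. For ReLU, a fraction of order $L^{-1/2}$ of the neurons lies within $L^{-1/2}$ of the kink. These neurons supply variance of order $L^{-3/2}$ to every fixed degree. In either case the variance is shared among the $\Theta(L^k)$ directions of the irrep.

The upper bound on the top eigenvalue does not need independent tokens. Split the context into blocks of sizes $L_1,\dots,L_r$, and let $G=S_{L_1}\times\dots\times S_{L_r}$. The level of an irrep $R=S^{\lambda^1}\otimes\dots\otimes S^{\lambda^r}$ is the sum of the levels $k_i$ of its factors.

**Theorem 2.** *Let $\phi$ be smooth or rectified, and let $\mu$ be any $G$-invariant law on $[V]^{L+1}$. Let $R$ have level $k$, with $L_i\ge2k_i$ for all $i$. Every eigenvalue of $\hat K$ on the $R$-isotypic part of $L^2(\mu)$ is at most*
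$$\frac{C\,L^{-\min(k,\nu)}}{\dim R}.$$
*The constant depends only on $k$, $V$ and the architecture.*

### 2.3 Example: Linear MLP

Theorem 1 excludes polynomial activations, and the identity shows that some such restriction is needed. Put
$$n(\lambda)=\sum_i(i-1)\lambda_i=\sum_i i\gamma_i .$$

**Theorem 3.** *Let $D=1$, $\alpha=0$ and $\phi(t)=t$. Fix $k\ge1$ and a partition $\gamma$ of $k$ with at most $V-1$ rows. Then, for $\lambda=(L-k,\gamma)$,*
$$\Lambda_1(\lambda)=\Theta\big(L^{-2n(\lambda)}\big).$$

For two-row diagrams $n(\lambda)=k$, as in the smooth case of Theorem 1. For all other diagrams $n(\lambda)>k$. For example, when $V\ge3$ the top eigenvalue in $(L-2,1,1)$ has order $L^{-6}$ for a linear MLP, $L^{-4}$ for GELU and $L^{-7/2}$ for ReLU. The dimension bound gives $O(L^{-2})$ in all three cases.

## 3 Consequences

The table gives the exponent of $L$ in the sample complexity.

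| Target | Dimension bound | Smooth non-polynomial | ReLU |
|---|---|---|---|
| $d=1$, $k=0$ | $\ge0$ | $1$ | $1$ |
| $d=1$, $k=1$ | $\ge1$ | $2$ | $2$ |
| $d\ge2$, $0\le k\le d$ | $\ge k$ | $k+d$ | $k+3/2$ |

With ReLU, a lower level always has a smaller exponent, whatever the fixed degrees. With a smooth activation this ordering fails: a symmetric target in $E_3$ costs $L^3$ samples, while a linear target of level one costs $L^2$.

The same estimates cover targets that involve several irreps.

**Corollary 1.** *For uniform binary tokens and $\phi$ as in Theorem 1, the $\pm1$-valued parity of any $d$ context positions has sample complexity $\Theta(L^{d+\min(d,\nu)})$.*

Finally, the hidden Markov mixture of Lavie et al. is invariant under $S_{L/2}\times S_{L/2}$. Theorem 2 shows that the softmax eigenvalues in its standard irreps are $O(L^{-2})$. The $L^{-1}$ scaling they observed numerically therefore cannot persist as $L\to\infty$ at a fixed logit scale. We have not rerun their experiment and make no claim about a particular finite range of $L$.

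## 4 Discussion

In this model, the cost of a polynomial target is determined by its level, its degree and the smoothness of the activation. Adding a fixed number of residual blocks changes only the constants.

The results concern the GP kernel without causal masking or layer normalization. Vocabulary, depth, degree and logit scale stay fixed as the context grows. The sample complexity statements also keep $\sigma^2$ fixed, as Lavie et al. do. For dependent tokens we prove only an upper bound on the eigenvalues, and the exact exponents may depend on the data.

### 4.1 Related Works

*Transformer kernels.* The symmetry framework and the trace argument of Lemma A.1 are due to Lavie et al. (2024). Their solved linear-attention model already has the exponents $0,1,2$ in degrees at most one. Lavie and Ringel (2024) add vocabulary symmetry and transfer spectral bounds to other datasets. Davidovich and Ringel (2026) study the inference cost of infinite transformers. Rubin et al. (2025) and Lavie et al. (2026) study context-length scaling for particular tasks, with an emphasis on feature learning.

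*Sensitivity.* Hahn (2020, Lemma 5) showed that one token changes a soft-attention output by $O(1/L)$. This is the idea behind the first-order case of Lemma B.2. Higher-order difference estimates have a similar role in mean-field particle systems (Duerinckx, 2021).

*Activations and spectra.* The index $s+\frac12$ is the singular exponent of the arc-cosine kernels of Cho and Saul (2009). For fully connected networks, activation smoothness governs eigenvalue decay in the degree at fixed dimension (Bietti and Bach, 2021; Holzmüller and Schölpple, 2025). Here it governs decay in the context length at fixed degree. The Vandermonde cancellation in Theorem 3 is related to flat limits of kernel matrices (Barthelmé and Usevich, 2021). The leave-one-out argument in Lemma D.1 is standard; see Mourtada and Rosasco (2022).

## Appendix A. Decomposition into irreps

We use standard facts about $S_L$ (Fulton and Harris, 2004; Sagan, 2001), and the Efron–Stein, McDiarmid and Gaussian Poincaré inequalities (Boucheron et al., 2013). Throughout, $\varepsilon=L^{-1/2}$.

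An irrep of level $k$ has dimension at most $L^k$, because a standard tableau is determined by its entries below the first row. For fixed $\gamma$, the hook length formula gives $\dim S^{(L-k,\gamma)}=\Theta(L^k)$.

**Lemma A.1.** *A positive semidefinite operator that commutes with $G$ and is supported on an $R$-isotypic space has norm at most its trace divided by $\dim R$.*

*Proof.* Every eigenspace with a positive eigenvalue contains a copy of $R$. ∎

**Lemma A.2.** *Let $\lambda$ have level $k\le L/2$, and let $\tau_1,\dots,\tau_k$ be disjoint transpositions. There is a nonzero $w\in S^\lambda$ with $\tau_iw=-w$ for all $i$.*

*Proof.* By Young's rule, such a vector exists exactly when the conjugate of $\lambda$ dominates $(2^k,1^{L-2k})$. Equivalently, $(L-k,k)$ dominates $\lambda$. This holds because $\lambda_1=L-k$. ∎

*Proof of Proposition 1.* The space $E_d$ is induced from $S_d\times S_{L-d}$ acting on $(\mathbb R^{V-1})^{\otimes d}$, with the second factor acting trivially. By Schur–Weyl duality, this tensor power contains $S^\kappa$ with multiplicity $\operatorname{ss}(\kappa)$ for each partition $\kappa$ of $d$. By Pieri's rule, each copy contributes one $S^\lambda$ exactly when
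$$L-k\ge\kappa_1\ge\gamma_1\ge\kappa_2\ge\gamma_2\ge\cdots .$$
The inequalities after the first say that $\kappa/\gamma$ is a horizontal strip. They force $k\le d$, and then $L\ge2d$ makes the first inequality automatic.

Pieri's identity for Schur polynomials gives $\sum_\kappa s_\kappa=s_\gamma h_{d-k}$, summed over these $\kappa$. Evaluating at $V-1$ ones proves the formula. ∎

For i.i.d. tokens, define
$$u=\varepsilon\sum_{a=1}^L\chi(x_a),\qquad y=\big(u,\varepsilon\chi(x_1),\dots,\varepsilon\chi(x_L)\big),\qquad\Psi=\bigoplus_{j=0}^dy^{\otimes j}.$$
The vector $y$ has mean zero, and every moment of $|y|$ is bounded uniformly in $L$. Permuting its last $L$ blocks defines an orthogonal action with $\Psi(gX)=g\Psi(X)$. For fixed $\gamma$, put $F_d=\bigoplus_{i=k}^dE_{i,\gamma}$.

**Lemma A.3.** *For large $L$, every $f\in F_d$ equals $\langle w,\Psi\rangle$ for a $\lambda$-isotypic vector $w$ with $|w|\le CL^{k/2}\|f\|$.*

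*Proof.* Consider the equivariant map
$$\mathcal M:\bigoplus_{|m|\le d-k}E_{k,\gamma}\to F_d,\qquad(f_m)\mapsto\sum_mu^mf_m,$$
where $m$ ranges over multi-indices with $V-1$ entries. Its domain and codomain have equal dimension by Proposition 1. We show that $\mathcal M$ is bounded below uniformly in $L$.

The lowest eigenspace of $\mathcal M^*\mathcal M$ contains a copy of $S^\lambda$. By Lemma A.2, it contains a nonzero tuple $(f_m)$ that is odd under each transposition $(2i-1,2i)$, $i\le k$.

Expand $f_m$ in the product basis of $E_k$. A basis function that avoids one of these pairs is fixed by its transposition, so its coefficient vanishes. Each remaining basis function involves exactly one position from each pair. Thus every $f_m$ depends only on $x_1,\dots,x_{2k}$.

Conditionally on those tokens, the moments of $u$ converge to those of a standard Gaussian vector. The conditional Gram matrix of the monomials $u^m$ is therefore at least $cI$ for large $L$. Hence $\|\sum_mu^mf_m\|^2\ge c\sum_m\|f_m\|^2$, and the lowest eigenvalue of $\mathcal M^*\mathcal M$ is at least $c$.

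Every $f\in F_d$ can now be written as $\sum_mu^mf_m$ with $\sum_m\|f_m\|^2\le C\|f\|^2$. Each $u^m$ is a coordinate of $y^{\otimes|m|}$. The basis functions of $E_k$ are $L^{k/2}$ times distinct coordinates of $y^{\otimes k}$. This gives a vector $w$ of the stated norm. Since $w\mapsto\langle w,\Psi\rangle$ is equivariant, we may replace $w$ by its $\lambda$-isotypic projection. ∎

## Appendix B. Upper bounds on the spectrum

Let an orthogonal projection $P$ on $L^2(\mu)$ act coordinatewise on vector-valued functions. Directly from the feature representation,
$$\operatorname{Tr}(P\hat K)=\|Pz\|^2,\qquad\langle f,\hat Kf\rangle=|\mathbb E[fz]|^2,\qquad|\langle F,f\rangle|\le\|F\|_K\langle f,\hat Kf\rangle^{1/2}.\tag{2}$$

For rectified $\phi$, put $\tilde\phi(t)=t^s\psi_0(t/\varepsilon)$. Here $\psi_0:\mathbb R\to[0,1]$ is a fixed smooth function equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. For smooth $\phi$, put $\tilde\phi=\phi$ and read $\varepsilon^\infty$ as $0$.

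A tilde denotes the network with activation $\tilde\phi$, built with the same Gaussian functionals. There are finitely many inputs, so at each sublayer we can restrict to the finite-dimensional span of the features of both networks.

All features have bounded norm, because attention takes convex combinations and the activations grow polynomially. Moreover, the inputs of a given MLP, in both networks, lie in one bounded convex set at distance at least $c>0$ from zero. To see this, note that every embedding has the same positive inner product with $\sum_ve_v$. If $\alpha>0$, each MLP input contains a fixed positive multiple of the embedding as a summand. If $D=1$, the attention output has that same inner product with the constant random vector $\sum_ve_v$.

**Lemma B.1.** *For $c\le|h|\le C$ and fixed $j\ge0$,*
$$\|\phi(Wh)-\tilde\phi(Wh)\|_{L^2(W)}\le C\varepsilon^\nu,$$
$$\Big\|\tilde\phi^{(j)}(Wh)\prod_{i=1}^jWh_i\Big\|_{L^2(W)}\le C\varepsilon^{-(j-\nu)_+}\prod_{i=1}^j|h_i| .$$

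*Proof.* The smooth case follows from Hölder's inequality. In the rectified case,
$$|\phi-\tilde\phi|\le\varepsilon^s\mathbf 1_{[0,\varepsilon]},\qquad|\tilde\phi^{(j)}(t)|\le C(1+|t|^s)+C\varepsilon^{s-j}\mathbf 1_{[0,\varepsilon]}(t).$$
The event $Wh\in[0,\varepsilon]$ has probability $O(\varepsilon)$. Given any such value of $Wh$, each $Wh_i$ is Gaussian with mean and standard deviation $O(|h_i|)$. Both bounds follow. ∎

For inputs $X,X'$ and $A\subseteq[L]$, let $X^A$ agree with $X'$ on $A$ and with $X$ elsewhere. The *mixed difference* of a function $Y$ is
$$\Delta_SY=\sum_{A\subseteq S}(-1)^{|S\setminus A|}Y(X^A).$$
Bounds on $\Delta_SY$ are understood to hold for all $X,X'$.

Let $\bar Y$ be the multilinear interpolation of the values $Y(X^A)$ on $[0,1]^S$. For smooth $F$ and nonempty $S$, the chain rule gives
$$\Delta_SF(Y)=\int_{[0,1]^S}\sum_{\mathcal P}F^{(|\mathcal P|)}(\bar Y)\big[\partial_A\bar Y:A\in\mathcal P\big],\tag{3}$$
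where $\mathcal P$ ranges over the set partitions of $S$. The point $\bar Y$ is a convex combination of values of $Y$. Each $\partial_A\bar Y$ is a convex combination of differences $\Delta_AY$.

Put $\varepsilon_j=\varepsilon^{j+\min(j,\nu)}$. For positive integers $j_1+\dots+j_m=j$,
$$\varepsilon^{-(m-\nu)_+}\prod_i\varepsilon_{j_i}\le\varepsilon_j,\qquad L^{-1}\varepsilon_{j-1}\le\varepsilon_j .\tag{4}$$
For $m\le\nu$, the first inequality is subadditivity of $\min(\cdot,\nu)$. For $m>\nu$, it follows from $\sum_i\min(j_i,\nu)\ge m$, which holds because $\nu\ge1$. The second inequality is immediate.

**Lemma B.2.** *After every sublayer, for every position $a$ and every $S\subseteq[L]\setminus\{a\}$ with $|S|\le d$,*
$$|\Delta_S\tilde z_a|\le C\varepsilon_{|S|},\qquad|z_a-\tilde z_a|\le C\varepsilon^\nu .$$

*Proof.* The case $S=\emptyset$ is boundedness. Both claims hold for the embedding and are preserved by direct sums. We proceed by induction over the sublayers.

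*MLP.* Apply (3) to $F(h)=\tilde\phi(Wh)$ and take the $L^2(W)$ norm. Lemma B.1 and (4) give the first claim. For the second, first replace $\phi$ by $\tilde\phi$, at cost $C\varepsilon^\nu$. Then use the case $j=1$ of Lemma B.1 on the segment from $z_a$ to $\tilde z_a$.

*Attention.* Put $F(h,h')=e^{\beta W(h\otimes h')}(1,h')$ and
$$(Z,U)=\frac1{L+1}\sum_bF(\tilde z_a,\tilde z_b),$$
so that the output is $U/Z$. At deterministic points of a bounded set, every fixed-order derivative of $F$ in deterministic directions has $L^q(W)$ norm at most $C_q$ times the product of the norms of the directions. This follows from Hölder's inequality and Gaussian moment bounds, which do not depend on the dimension.

Let $j=|S|\ge1$. If $b\notin S$, then (3) and (4) bound $\Delta_SF(\tilde z_a,\tilde z_b)$ by $C_q\varepsilon_j$ in $L^q(W)$. If $b\in S$, this quantity is a difference of two terms $\Delta_{S\setminus\{b\}}F$, so it is bounded by $C_q\varepsilon_{j-1}$. There are only $j$ indices of the second kind. Therefore
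$$\|\Delta_S(Z,U)\|_{L^q(W)}\le C_q(\varepsilon_j+L^{-1}\varepsilon_{j-1})\le2C_q\varepsilon_j .$$

Any deterministic convex combination of values of $Z$ is a weighted average of lognormal variables with bounded parameters. By Jensen's inequality, all its negative moments are bounded. The $m$-th derivative of $(Z,U)\mapsto U/Z$ has norm at most $C(1+|U|)(1+1/Z)^{m+1}$. A second application of (3), with Hölder's inequality and (4), proves the first claim.

Finally, apply the same first-derivative bounds along the segment from $(\tilde z_b)_b$ to $(z_b)_b$. They give
$$|\operatorname{att}(z)_a-\operatorname{att}(\tilde z)_a|\le C\max_b|z_b-\tilde z_b|,$$
which proves the second claim. ∎

**Lemma B.3.** *For i.i.d. tokens, the projection $P_{\ge d}$ onto degrees at least $d$ satisfies $\operatorname{Tr}(P_{\ge d}\hat K)\le CL^{-\min(d,\nu)}$.*

*Proof.* Let $\mathbb E_a$ average over $x_a$. In the product basis,
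$$P_{\ge d}\preceq\sum_{|S|=d}\prod_{a\in S}(1-\mathbb E_a).$$
Each summand is an orthogonal projection. Applied to $\tilde z$, it gives an average of differences $\Delta_S\tilde z$, up to sign. Thus $\|P_{\ge d}\tilde z\|^2\le CL^d\varepsilon_d^2=CL^{-\min(d,\nu)}$. Now use $\|z-\tilde z\|^2\le CL^{-\nu}$ and (2). ∎

*Proof of Theorem 2.* Choose $k_i$ disjoint transpositions in block $i$. Let $Q=\prod_\tau(1-\tau)/2$, the product over all $k$ of them. This is an orthogonal projection.

Swapping two tokens can be done by changing one position and then the other. Hence $2^kQ\tilde z(X)$ is a signed sum of $2^k$ mixed differences of order $k$. Lemma B.2 gives $\|Q\tilde z\|^2\le C\varepsilon_k^2$.

The smoothed kernel is also $G$-invariant. Split the $R$-isotypic space into orthogonal copies of $R$, each inside an eigenspace of its operator. By Lemma A.2, applied to each factor of $R$, every copy contains a unit vector fixed by $Q$. Writing $P_R$ for the isotypic projection, (2) gives
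$$\|P_R\tilde z\|^2\le\dim R\,\|Q\tilde z\|^2\le CL^k\varepsilon_k^2=CL^{-\min(k,\nu)} .$$
The same bound holds for $z$, because $\|z-\tilde z\|^2\le CL^{-\nu}$. Apply Lemma A.1. ∎

## Appendix C. Representing polynomials with small kernel norm

In this appendix the tokens are i.i.d. and $x_*$ is fixed. In the first attention sublayer, the logit from $*$ to $b$ is $\xi_{x_b}+\eta_b$, where
$$\xi_v=\beta W(e_{x_*}\otimes e_v),\qquad\eta_b=\beta W(e_{x_*}\otimes p_b).$$
The variables $\xi_1,\dots,\xi_V,\eta_1,\dots,\eta_L$ are independent Gaussians with fixed positive variances, and $\eta_*=0$. Put $t_v=e^{\xi_v}$ and $\zeta_b=e^{\eta_b}$. The attention output at $*$ is
$$o(X)=\sum_{b=1}^{L+1}\frac{t_{x_b}\zeta_b}{Z}(e_{x_b}+p_b),\qquad Z=\sum_{b=1}^{L+1}t_{x_b}\zeta_b .\tag{5}$$
The first MLP receives $h=\alpha e_{x_*}\oplus o$.

**Lemma C.1.** *There is a linear map $T$, independent of $X$, with $\|T\|\le C$ and*
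$$|Th-\varepsilon y|\le C\varepsilon^2(1+|u|)^2 .$$

*Proof.* Let $\hat\pi$ be the empirical law of the context tokens. Then $\sum_v\hat\pi_v\chi(v)=\varepsilon u$, and $|\hat\pi-\pi|\le C\varepsilon|u|$. The following estimates are uniform in $X$ and in $\xi\in[0,1]^V$, with expectations taken over $\eta$.

For $b\le L$, put $Z'=Z-t_{x_b}\zeta_b$. It is independent of $\zeta_b$ and has mean $L\langle t,\hat\pi\rangle\mathbb E\zeta_1+O(1)$. Its fourth central moment is $O(L^2)$, and Jensen's inequality gives $\mathbb E(Z')^{-2}=O(L^{-2})$. Therefore
$$\mathbb E\frac1{Z'}-\frac1{\mathbb EZ'}=\frac{\mathbb E[(Z'-\mathbb EZ')^2/Z']}{(\mathbb EZ')^2}=O(L^{-2}).$$
Replacing $Z$ by $Z'$ in $t_{x_b}\zeta_b/Z$ changes it by at most $(t_{x_b}\zeta_b/Z')^2$. The expected weight of position $*$ is $O(L^{-1})$. Thus the coefficients of $p_b$ and $e_v$ in $\mathbb E[o\mid\xi]$ are
$$o^{p}_b(\xi)=\frac{t_{x_b}}{L\langle t,\hat\pi\rangle}+O(L^{-2}),\qquad o^{e}_v(\xi)=\frac{t_v\hat\pi_v}{\langle t,\hat\pi\rangle}+O(L^{-1}).$$

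The $V$ functions $t_v/\langle t,\pi\rangle$ are linearly independent on the cube $[0,1]^V$. So there is a bounded function $\omega:[0,1]^V\to\mathbb R^{V-1}$ with
$$\int\omega(\xi)\frac{t_v}{\langle t,\pi\rangle}\,d\xi=\chi(v)\quad\text{for every }v .$$
With all integrals over the cube, define
$$Th=\left(\int\sum_v\chi(v)\frac{\langle t,\pi\rangle}{t_v}\,o^e_v(\xi)\,d\xi,\ \ \Big(\int\omega(\xi)\,o^p_b(\xi)\,d\xi\Big)_{b\le L}\right).$$
This formula defines a linear map of bounded norm. Indeed, conditional expectation is a contraction, the embedding vectors are orthogonal, and the density of $\xi$ is bounded below on the cube.

The first component equals $\varepsilon u\,(1+O(|\hat\pi-\pi|))+O(L^{-1})$. Component $b$ equals $L^{-1}\chi(x_b)+O(L^{-1}|\hat\pi-\pi|+L^{-2})$. Summing the squared errors proves the lemma. ∎

**Lemma C.2.** *Let $\phi$ be as in Theorem 1, and let $\delta>0$. For large $L$ there is a linear map $B$ with*
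$$\|B\|\le C_\delta L^{\min(d,\nu)/2},\qquad\|Bz-\Psi\|\le\delta .$$

*Proof.* The feature $z$ contains a fixed positive multiple of $\operatorname{mlp}(h)$ as a summand. It therefore suffices to approximate each $y^{\otimes j}$, $j\le d$, by a linear image of $\operatorname{mlp}(h)$.

*Step 1: separate the mean.* Let $\bar h=\mathbb E_Xh$. By the convexity observation in Appendix B, $c\le|\bar h|\le C$. Write $h=r\bar h+h^\perp$ with $h^\perp\perp\bar h$.

By Lemma B.2, changing one token changes $h$ by $O(1/L)$. The Efron–Stein inequality gives $\mathbb E|h-\bar h|^2=O(\varepsilon^2)$. McDiarmid's inequality, applied to $|h-\bar h|$, then gives
$$\big\|\,|r-1|+|h^\perp|\,\big\|_{L^q(\mu)}\le C_q\varepsilon,\qquad\Pr\big(|r-1|>\tfrac12\big)\le e^{-cL}.\tag{6}$$
Since $\mathbb Ey=0$, Lemma C.1 implies $|T\bar h|=O(\varepsilon^2)$. Hence
$$\|\varepsilon^{-1}Th^\perp-y\|_{L^q(\mu)}\le C_q\varepsilon .\tag{7}$$

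*Step 2: construct the map.* The Gaussian functional of the MLP splits into $g=W\bar h$ and an independent standard Gaussian vector $W^\perp$. In these variables $\operatorname{mlp}(h)=\phi(rg+\langle W^\perp,h^\perp\rangle)$.

Since $\phi$ is not a polynomial, its $j$-th distributional derivative is nonzero. Choose $\psi\in C_c^\infty(\mathbb R)$, independent of $L$, with $(-1)^j\int\psi^{(j)}\phi=1$. For $r\in[\frac12,\frac32]$, put
$$\Phi(r,t)=\int\psi(g)\phi(rg+t)\,dg=\frac1r\int\psi\Big(\frac{v-t}r\Big)\phi(v)\,dv .$$
This function is smooth, its derivatives grow at most polynomially in $t$, and $\partial_t^j\Phi(1,0)=1$.

For $0<\rho\le1$, define
$$(Q_\rho F)(W^\perp)=\rho^{-1}\int\psi(g/\rho)F(g,W^\perp)\,dg .$$
The density of $g$ is bounded below on the region of integration. By Cauchy–Schwarz, $\|Q_\rho\|\le C\rho^{-1/2}$ between the Gaussian $L^2$ spaces.

Let $I_jF=\mathbb E[F\,\mathrm{He}_j(W^\perp)]$, where $\mathrm{He}_j$ is the Hermite tensor of order $j$. Orthogonality of Hermite polynomials gives $\|I_j\|\le\sqrt{j!}$ in every dimension. Integration by parts gives $I_jF=\mathbb E\nabla^jF$ for smooth $F$ with polynomially bounded derivatives.

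If $j<\nu$, take $\rho=1$. If $j>\nu$, take $\rho=\kappa\varepsilon$, with a constant $\kappa\ge1$ to be chosen. In the smooth case set $s=0$ below; it plays no role because $\rho=1$. Define
$$B_j=\varepsilon^{-j}\rho^{\,j-s}\,T^{\otimes j}I_jQ_\rho .$$
Its norm is at most $C\varepsilon^{-j}\rho^{\,j-s-1/2}$. This is $O(\varepsilon^{-j})$ when $j<\nu$, and $O(\kappa^{j-\nu}\varepsilon^{-\nu})$ when $j>\nu$, as required.

*Step 3: bound the error.* Suppose $|r-1|\le\frac12$. Using the homogeneity of $\phi$ when $\rho\ne1$,
$$Q_\rho\operatorname{mlp}(h)=\rho^s\,\Phi\big(r,\langle W^\perp,h^\perp\rangle/\rho\big).$$
Consequently
$$B_j\operatorname{mlp}(h)=\Gamma\cdot(\varepsilon^{-1}Th^\perp)^{\otimes j},\qquad\Gamma=\mathbb E_{W^\perp}\,(\partial_t^j\Phi)\big(r,\langle W^\perp,h^\perp\rangle/\rho\big).$$
The mean value theorem gives
$$|\Gamma-1|\le C\big(|r-1|+|h^\perp|/\rho\big)\big(1+|h^\perp|/\rho\big)^C .$$
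By (6), (7) and Hölder's inequality, this event contributes at most $C\varepsilon/\rho$ to $\|B_j\operatorname{mlp}(h)-y^{\otimes j}\|$. The constant does not depend on $\kappa\ge1$.

On the complementary event, both vectors are bounded by a power of $L$. Its contribution tends to zero by (6). The total error is thus at most $C/\kappa+o(1)$. Choose $\kappa$ large and then $L$ large. ∎

**Lemma C.3.** *In the setting of Theorem 1, let $\delta>0$. For large $L$, every unit vector $f\in F_d$ has an approximation $f'$ with*
$$\|f-f'\|\le\delta,\qquad\|f'\|_K^2\le C_\delta L^\theta .$$

*Proof.* Write $f=\langle w,\Psi\rangle$ as in Lemma A.3. Take $B$ from Lemma C.2 with error $\delta_0$. A direct Cauchy–Schwarz estimate would lose a factor $L^{k/2}$, which we avoid by averaging over the group.

For uniform $g\in S_L$, the operator $\mathbb E_g[(gw)(gw)^{\mathsf T}]$ satisfies the hypotheses of Lemma A.1 and has trace $|w|^2$. Its norm is at most $|w|^2/\dim S^\lambda\le C$, with $C$ independent of $\delta_0$. Therefore
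$$\mathbb E_g\|\langle gw,Bz-\Psi\rangle\|^2\le C\delta_0^2 .$$
Choose $\delta_0$ with $C\delta_0^2\le\delta^2$. For some $g$, the function $F=\langle gw,Bz\rangle$ is within $\delta$ of $\langle gw,\Psi\rangle=gf$. Also
$$\|F\|_K^2\le\|B\|^2|w|^2\le C_\delta L^\theta .$$
Both norms are permutation invariant, so $f'=g^{-1}F$ has the required properties. ∎

## Appendix D. Eigenvalues and sample complexity

**Lemma D.1.** *Let $K_{\max}=\max_XK(X,X)$. For $\|f\|=1$ and any $f'$,*
$$1-2\sqrt{\frac{N\langle f,\hat Kf\rangle}{\sigma^2}}\ \le\ \mathbb E\|\hat f-f\|^2\ \le\ \Big(1+\frac{K_{\max}}{\sigma^2}\Big)^2\Big(\|f-f'\|^2+\frac{\sigma^2\|f'\|_K^2}{N+1}\Big).$$

*Proof.* Comparing $\hat f$ with zero in (1) gives $\mathbb E\|\hat f\|_K^2\le N/\sigma^2$. The lower bound follows from $\|\hat f-f\|^2\ge1-2\langle\hat f,f\rangle$ and (2).

For the upper bound, fit $N+1$ samples, with Gram matrix $\mathbf K$. By block inversion, the leave-one-out residual at sample $i$ equals its training residual divided by
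$$\sigma^2[(\mathbf K+\sigma^2I)^{-1}]_{ii}\ge\frac{\sigma^2}{K_{\max}+\sigma^2}.$$
Each leave-one-out residual has mean square $\mathbb E\|\hat f-f\|^2$. Comparing the fit with $f'$ in (1), the expected sum of squared training residuals is at most $(N+1)\|f-f'\|^2+\sigma^2\|f'\|_K^2$. Averaging over $i$ gives the bound. ∎

*Proof of Theorem 1.* Compress $\hat K$ to the $\lambda$-isotypic part of degrees at least $d$. Lemmas B.3 and A.1 give
$$\langle f,\hat Kf\rangle\le CL^{-\theta}\tag{8}$$
for every unit vector in that space. Its orthogonal complement in the $\lambda$-isotypic part consists of $J_{d-1}$ copies of $S^\lambda$. By the min–max principle, $\Lambda_{J_{d-1}+1}(\lambda)\le CL^{-\theta}$.

For a unit vector $f\in F_d$, apply Lemma C.3 with error $\frac12$. By (2),
$$\tfrac12\le\langle f',f\rangle\le CL^{\theta/2}\langle f,\hat Kf\rangle^{1/2}.$$
The space $F_d$ consists of $J_d$ copies of $S^\lambda$, so $\Lambda_{J_d}(\lambda)\ge cL^{-\theta}$. This proves (a).

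For (b), inequality (8) and the lower bound in Lemma D.1 give $N_\delta(f)\ge cL^\theta$. Since $K_{\max}\le C$, the upper bound in Lemma D.1, together with Lemma C.3 at a sufficiently small constant error, gives $N_\delta(f)\le CL^\theta$. ∎

*Proof of Corollary 1.* The $\binom Ld$ parities form an orthonormal basis of $E_d$. By symmetry they all have the same value of $\langle f,\hat Kf\rangle$. Lemma B.3 bounds this value by $CL^{-d-\min(d,\nu)}$, and Lemma D.1 gives the lower bound.

For the upper bound, split the parity into its components of levels $0,\dots,d$. Approximate each by Lemma C.3, add the approximations, and apply Lemma D.1. ∎

## Appendix E. Linear MLP

*Proof of Theorem 3.* Here $K(X,Y)=\langle o(X),o(Y)\rangle$. By (5),
$$o=\sum_ve_v\,\partial_{\xi_v}\log Z+\sum_{b\le L}p_b\,\partial_{\eta_b}\log Z .\tag{9}$$
Thus $o$ is the gradient $\nabla\log Z$ in the variables $(\xi,\eta)$, up to fixed positive rescalings of the coordinates.

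*Cancellation.* Put $n=n(\lambda)$. For each column of $\lambda$ of height at least two, choose a set $C_i\subseteq[L]$ of that size, with the sets disjoint. Their union $S$ has at most $2k$ elements, and $n=\sum_i\binom{|C_i|}2$. Let $\mathcal A$ be the orthogonal projection that antisymmetrizes the tokens within every $C_i$. It is a normalized column antisymmetrizer, so it is nonzero on $S^\lambda$. Define
$$\mathcal V(w)=\prod_i\ \prod_{a<b\text{ in }C_i}(w_b-w_a),\qquad\ell=\sum_{a\in S}\zeta_at_{x_a},$$
and write $t_X=(t_{x_a})_{a\in S}$.

A monomial in $t_X$ is killed by $\mathcal A$ unless its exponents are distinct within each column. This requires degree at least $n$. In degree $n$, the exponents in column $i$ must be a permutation of $0,\dots,|C_i|-1$. The multinomial theorem therefore gives
$$\mathcal A\ell^j=0\quad(0\le j<n),\qquad\mathcal A\ell^n=c_\gamma\mathcal V(\zeta)\mathcal V(t_X),\tag{10}$$
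with $c_\gamma>0$ independent of $L$. Write $Z=Z_0+\ell$ and $q=\ell/Z_0$. The quantity $Z_0$ does not depend on the tokens in $S$.

*Upper bound.* We have
$$\nabla\log Z=\nabla\log Z_0+\sum_{j=1}^{n-1}\frac{(-1)^{j-1}}j\nabla(q^j)+\frac{(-q)^{n-1}\nabla q}{1+q}.$$
The operator $\mathcal A$ commutes with $\nabla$, so by (10) it kills every term except the last. Also
$$|\nabla q|=q\,|\nabla\log\ell-\nabla\log Z_0|\le4q,$$
because each of these logarithmic gradients has nonnegative entries with sum at most $2$.

Jensen's inequality bounds the moments of $L/Z_0$. By Cauchy–Schwarz, $\mathbb E_{\xi,\eta}\,q^{2n}\le CL^{-2n}$ uniformly in $X$. Hence $\|\mathcal Ao\|^2\le CL^{-2n}$. The top $\lambda$-eigenspace contains a unit vector fixed by $\mathcal A$, so (2) gives
$$\Lambda_1(\lambda)\le\operatorname{Tr}(\mathcal A\hat K)\le CL^{-2n}.$$

*Lower bound.* Regard the tokens as integers and put $f(X)=\mathcal V((x_a)_{a\in S})$. This is a Specht polynomial, so it lies in the $\lambda$-isotypic space and satisfies $\mathcal Af=f$. Every column has height at most $V$, so $\|f\|$ is a positive constant independent of $L$.

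Set $H(\xi,\eta)=\mathbb E_X[f\log Z]$. The function $\mathbb E_{\xi,\eta}\log Z$ is symmetric in the context, so $\mathbb EH=0$. By (2), (9) and the Gaussian Poincaré inequality,
$$\langle f,\hat Kf\rangle\ge c\,\mathbb E|\nabla H|^2\ge c'\,\mathbb EH^2 .\tag{11}$$
Expand $\log(1+q)$ to order $n$. The remainder is at most $q^{n+1}$ in absolute value, since $q\ge0$. Using (10) and the independence of the tokens,
$$H=\frac{(-1)^{n-1}c_\gamma}{n}\,\mathcal V(\zeta)\ \mathbb E_X[f\,\mathcal V(t_X)]\ \mathbb E_X[Z_0^{-n}]+O\big(\mathbb E_Xq^{n+1}\big).$$

Consider the following three independent events:

1. $t_v\in[2v,2v+1]$ for every $v$.
2. The $i$-th of the variables $(\zeta_a)_{a\in S}$ lies in $[2i,2i+1]$ for every $i$.
3. The sum $\sum_{b\notin S}\zeta_b$ lies between $\frac12L\,\mathbb E\zeta_1$ and $2L\,\mathbb E\zeta_1$.

For large $L$, their intersection has probability bounded below. On it, $\mathcal V(\zeta)\ge1$ and $Z_0=\Theta(L)$ for every $X$. Since $t_v$ increases with $v$, with gaps at least one, we also have $f\,\mathcal V(t_X)\ge1$ whenever $f\ne0$. It follows that
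$$|H|\ge cL^{-n}-CL^{-n-1}$$
on this event. By (11), $\Lambda_1(\lambda)\ge\langle f,\hat Kf\rangle/\|f\|^2\ge cL^{-2n}$. ∎
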